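# Prescribing the Regularity Index at Almost Every Lebesgue Point, for a Dense Set of Norms in Dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularity index of a probability measure at a Lebesgue point is the exponent of the second term in the expansion of its ratios of ball measures. It governs the bias of the nearest neighbor density estimator. In this paper, we determine which functions can be regularity indices almost everywhere when $d\ge3$ and the norm of $\mathbb R^d$ may be chosen. For every norm, the index satisfies a weak logarithmic continuity condition. We show that, for a dense set of norms, there is no other restriction: every positive function satisfying this condition is almost everywhere the index of a continuous density, with any prescribed non-zero measurable coefficient. These norms are of class $C^{d-1}$ and can be taken arbitrarily $C^{d-1}$-close to the Euclidean norm. For polyhedral norms, in every dimension, we prove on the contrary that the index is an even integer at almost every point where it exists. Consequences for rates of convergence and limit laws of the nearest neighbor estimator are derived.

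*Index Terms* — Lebesgue point, regularity index, nearest neighbor density estimation, rate of convergence, convex body, Marstrand's theorem.

*AMS Classification*: 62G07, 28A15, 42B10.

## 1 Introduction

### 1.1 Motivations

Equip $\mathbb R^d$ with the Lebesgue measure $\lambda$ and with a norm $\|.\|$, whose open balls are denoted $B(x,\delta)$. For a probability measure $\mu$, set
$$\varphi_\delta(x)=\frac{\mu(B(x,\delta))}{\lambda(B(x,\delta))}.$$
Following Berlinet and Levallois [3], Beirlant, Berlinet and Biau [2] studied the nearest neighbor density estimator at the points where
$$\varphi_\delta(x)=f(x)+C_x\,\delta^{\alpha_x}+\mathrm o(\delta^{\alpha_x})\quad\text{as }\delta\downarrow0,\tag{1.1}$$
with $C_x\ne0$ and $\alpha_x>0$. They called $\alpha_x$ the *regularity index*, estimated it, and used it to choose the number of neighbors and to reduce the bias. Berlinet and Servien [4], [5] went on to study limit laws and another estimator of the index. The interest of the model is that it requires no smoothness of the density, allows any norm, and lets $\alpha_x$ differ from the classical value $2$ of Fukunaga and Hostetler [7].

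However, each example with $\alpha_x\ne2$ in [2] concerns a single point. This leaves open the scope of the theory. *Can (1.1) hold with a non-classical index at a point drawn at random from $\mu$? Which functions $x\mapsto\alpha_x$ are then possible?*

There are good reasons to expect only the even integers that come from Taylor's formula. At first order, Marstrand [12] proved for Euclidean balls that if $\mu(B(x,\delta))/\delta^s$ has a positive finite limit on a set of positive $\mu$-measure, then $s$ is an integer (see also Preiss [13]). At second order, if $\mu$ has density $f$, the integral of $\varphi_\delta-f$ against a test function is $\mathrm O(\delta^2)$ for every norm. A bias equivalent to $\sqrt\delta$ almost everywhere must therefore be compensated, at each scale, by large negative values on a small set. A typical point has to avoid these sets for all small values of the continuous parameter $\delta$.

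We confirm this expectation for polyhedral norms, such as the $\ell^1$ and supremum norms (Theorem 2.2). Our main result, Theorem 2.1, shows that it fails for other norms as soon as $d\ge3$. After one arbitrarily small $C^{d-1}$ perturbation of the Euclidean ball, or of any symmetric smooth positively curved ball, every index function occurs, subject only to a continuity condition that is necessary for all norms. Thus the second-order analogue of Marstrand's theorem holds for one dense set of norms and fails for another. We know of no earlier example, for any norm, of an index that is not an even integer on a set of positive measure.

The construction modifies both the density and the ball. To the density we add fast oscillations carried by thin slabs, placed so that averages over the original balls hardly detect them from outside a small set. To the ball we add ridges, each of which detects one frequency. The detected frequencies add up to a trigonometric polynomial that has mean zero but is close to $1$ outside a small set. Such polynomials, and the idea of correcting a function on a small set, go back to Menshov (see Bary [1]). The device used to spread out their spectrum is of the kind found in Kozma and Olevskii [10].

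Section 2 contains the main results. Section 3 applies them to the nearest neighbor estimator, and Section 4 gives the two constructions on which Theorem 2.1 rests.

### 1.2 Examples

• Let $f_1(t)=c\,(1+|t_1|^\alpha)$ on $(-1,1)^d$, with $\alpha>0$. For every norm, (1.1) holds with index $\alpha$ at the points of this cube where $t_1=0$. These points form a null set.

• Let $f_2(t)=c\,(5+t_1^4-6t_1^2t_2^2+t_2^4)$ on $(-1,1)^d$, $d\ge2$. For the supremum norm and small $\delta$, one finds $\varphi_\delta(x)=f_2(x)-4c\,\delta^4/15$ at every point of the cube. Even indices larger than $2$ can thus occur on open sets. See Kijowski [9] for the dependence of mean value properties on the norm.

• Theorem 2.1 gives an example of a new kind. There are a $C^2$ norm on $\mathbb R^3$, as close as we wish to the Euclidean norm, and a continuous density $f_3$, equal to the standard Gaussian density outside a set of arbitrarily small measure, such that
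$$\varphi_\delta(x)=f_3(x)+\sqrt\delta+\mathrm o(\sqrt\delta)\quad\text{for almost every }x\in\mathbb R^3 .$$

## 2 The possible regularity indices

Throughout, $|.|$ is the Euclidean norm, $K$ is the closed unit ball of $\|.\|$, and $V=\lambda(K)$. "Almost everywhere" refers to $\lambda$. We write
$$\mathcal A_\delta g(x)=\frac1V\int_Kg(x+\delta z)\,dz,$$
so that $\varphi_\delta=\mathcal A_\delta f$ when $\mu$ has density $f$.

### 2.1 Admissible functions

We call a measurable function $\alpha:\Omega\to(0,\infty)$ *admissible* if $\Omega$ is, up to a null set, a countable union of compact sets $F$ on each of which
$$\sup\{|\alpha_x-\alpha_y|:x,y\in F,\ |x-y|\le h\}=\mathrm o\Big(\frac1{\log(1/h)}\Big)\quad\text{as }h\downarrow0.\tag{2.1}$$
Locally Hölder functions are admissible, and so are measurable functions taking countably many values.

**Proposition 2.1** *For every $d\ge1$, every norm and every probability measure $\mu$, the regularity index is admissible on the set where (1.1) holds. More precisely, this set is, up to a null set, a countable union of compact sets $F$ on which $f$, $C$ and $\alpha$ are continuous, (1.1) holds uniformly, and (2.1) holds.*

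**Proof of Proposition 2.1** The function $\varphi_\delta(x)$ is Borel in $x$ and left-continuous in $\delta$. Limits in $\delta$ may therefore be taken along the rationals, so the set in question and the functions $f$, $\alpha$, $C$ are Borel. The theorems of Egorov and Lusin provide compact sets $F$ with all the stated properties except possibly (2.1).

Let $a=\max_F\alpha$, let $x,y\in F$ with $\|x-y\|\le h$, and take for $\delta$ either $h^{1/(a+2)}$ or half of this number. Then $h/\delta=\mathrm O(\delta^{a+1})$. Since $B(y,\delta)\subset B(x,\delta+h)$,
$$\varphi_\delta(y)\le(1+h/\delta)^d\varphi_{\delta+h}(x)=f(x)+C_x\delta^{\alpha_x}+\mathrm o(\delta^{\alpha_x}),$$
uniformly as $h\downarrow0$. Exchanging $x$ and $y$, we obtain
$$f(x)+C_x\delta^{\alpha_x}-f(y)-C_y\delta^{\alpha_y}=\mathrm o(\delta^{\alpha_x}+\delta^{\alpha_y}).$$
Subtracting the relations for the two values of $\delta$ gives, with $\delta=h^{1/(a+2)}$,
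$$C_x(1-2^{-\alpha_x})\delta^{\alpha_x}-C_y(1-2^{-\alpha_y})\delta^{\alpha_y}=\mathrm o(\delta^{\alpha_x}+\delta^{\alpha_y}).$$
The function $C(1-2^{-\alpha})$ is continuous and does not vanish on $F$. Hence $\delta^{\alpha_x-\alpha_y}\to1$ uniformly, which is (2.1). ■

### 2.2 Main results

We call a norm *smooth* if its unit sphere is a $C^\infty$ hypersurface with positive Gaussian curvature. The Euclidean norm is smooth, and smooth norms are dense among all norms (see Schneider [14]).

**Theorem 2.1** *Let $d\ge3$. The unit sphere of any smooth norm can be approximated, in the $C^{d-1}$ topology, by the positively curved $C^{d-1}$ unit sphere of a norm with the following property.*

*Let $f_0$ be a continuous probability density and $\Omega=\{f_0>0\}$. Let $\alpha:\Omega\to(0,\infty)$ be admissible, let $C:\Omega\to\mathbb R\setminus\{0\}$ be measurable, and let $0<\varepsilon<1$. Then there is a continuous probability density $f$ with $|f-f_0|\le\varepsilon f_0$ such that*
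$$\mathcal A_\delta f(x)=f(x)+C_x\,\delta^{\alpha_x}+\mathrm o(\delta^{\alpha_x})\quad\text{as }\delta\downarrow0,\ \text{for almost every }x\in\Omega.$$
*If moreover $f_0$ is of class $C^2$ on $\Omega$ and $\alpha\le2$, one can also require $\lambda\{f\ne f_0\}\le\varepsilon$.*

**Remark 1** The norm is chosen once, before $f_0$, $\alpha$ and $C$. By Proposition 2.1, a function on an open set is almost everywhere a regularity index for this norm *if and only if* it is admissible. The theorem makes no assertion about the unperturbed norm. We do not know whether a norm with this property exists for $d=2$. Theorem 2.2 below excludes it for $d=1$.

The proof uses *staircase functions*, that is, continuous functions that are constant in a neighborhood of almost every point. Finite sums and products of such functions are staircase functions. We shall need the following fact.

(S) *If $g$ is continuous on an open set and $\tau>0$, there is a continuous $\theta:\mathbb R\to\mathbb R$ with $\theta(0)=0$ and $|\theta(s)-s|\le\tau$ such that $\theta\circ g$ is a staircase function.*

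Indeed, take a Cantor-type function $\theta_0$ that is locally constant outside a closed null set $Z$ and satisfies $|\theta_0(s)-s|\le\tau/2$. By Fubini's theorem, $\lambda\{g+s_0\in Z\}=0$ for some $s_0$. Set $\theta(s)=\theta_0(s+s_0)-\theta_0(s_0)$.

Fix an even, non-negative, non-zero $C^\infty$ function $\psi$ supported in $\{1\le|t|\le2\}$. The next two propositions are proved in Section 4. The first constructs the norm, together with functions that vanish on most of the space while their averages there are close to $\psi$.

**Proposition 2.2** *Let $d\ge3$. Any smooth norm can be approximated, in the sense of Theorem 2.1, by a norm for which there exist integers $D,N_1\ge2$, staircase functions $u_m$ and closed sets $E_m\subset\mathbb R^d$, $m\ge1$, with the following properties. Here $N_{m+1}=N_m^D$, and the constants $M$, $M_A$ do not depend on $m$.*

*(i) $|u_m|\le MN_m^D$, and $u_m=0$ outside $E_m$.*

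*(ii) $\lambda(E_m\cap Q)\le M\lambda(Q)/N_m$ for every cube $Q$ of side at least $1$.*

*(iii) For every $A>0$, $y\notin E_m$ and $t>0$,*
$$|\mathcal A_tu_m(y)-\psi(t)|\le M_A\,N_m^{-1}\min(1,t)^A .$$

The second uses these functions to produce a given bias on one compact set.

**Proposition 2.3** *Take a norm as in Proposition 2.2. Let $F$ be compact, let $\alpha:F\to(0,\infty)$ satisfy (2.1), let $C:F\to\mathbb R$ be continuous, and let $\varepsilon>0$. There is a continuous function $g$, supported within distance $\varepsilon$ of $F$, such that $|g|\le\varepsilon$, $\lambda\{g\ne0\}\le\varepsilon$, and*

*(i) $\mathcal A_\delta g(x)=g(x)+C_x\delta^{\alpha_x}+\mathrm o(\delta^{\alpha_x})$ for almost every $x\in F$;*

*(ii) $g$ is constant in a neighborhood of almost every $x\notin F$.*

**Proof of Theorem 2.1** Take the norm of Proposition 2.2. We first choose a background density $\tilde f$ and a coefficient $C'$.

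For the first assertion, apply (S) to $\log f_0$ on $\Omega$. Let $\tilde f$ be the density proportional to $\exp\theta(\log f_0)$ on $\Omega$ and equal to $0$ elsewhere. It is continuous, it is a staircase function on $\Omega$, and we can arrange that $|\tilde f-f_0|\le\varepsilon f_0/2$. Set $C'=C$.

For the second assertion, set $\tilde f=f_0$. Taylor's formula and the symmetry of $K$ give $\mathcal A_\delta f_0(x)=f_0(x)+c_x\delta^2+\mathrm o(\delta^2)$ on $\Omega$. Set $C'_x=C_x-c_x\mathbf 1_{\{\alpha_x=2\}}$.

In both cases, it remains to add a function whose bias is $C'_x\delta^{\alpha_x}+\mathrm o(\delta^{\alpha_x})$. By admissibility, inner regularity and Lusin's theorem, $\Omega$ is, up to a null set, a union of disjoint compact sets $F_1,F_2,\dots$ on which (2.1) holds and $C'$ is continuous. Choose $s_i\in(0,1)$ smaller than half the $\|.\|$-distance from $F_i$ to $F_1\cup\dots\cup F_{i-1}$. Fix also a staircase function $g^{(0)}$ of integral $1$, with compact support in $\Omega$ of measure at most $\varepsilon/2$.

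Let $0<\tau<1$. Proposition 2.3, applied to $(F_i,\alpha,C')$, gives $g^{(i)}$ with compact support in $\Omega$, at distance at least $s_i$ from $F_1\cup\dots\cup F_{i-1}$, such that
$$|g^{(i)}|\le\tau2^{-i}\min(f_0,s_i^{\,i}),\qquad\lambda\{g^{(i)}\ne0\}\le\varepsilon2^{-i-1}.$$
Put $g=\sum_{i\ge1}g^{(i)}$ and
$$f=\tilde f+g-\Big(\int g\,d\lambda\Big)g^{(0)}.$$
We have $|g|\le\tau f_0$ and $|\int g\,d\lambda|\le\tau$. For small $\tau$, $f$ is therefore a continuous density with $|f-f_0|\le\varepsilon f_0$ and $\lambda\{f\ne\tilde f\}\le\varepsilon$.

At almost every $x\in F_i$, the functions $g^{(0)},\dots,g^{(i-1)}$ are locally constant and $g^{(i)}$ has the required bias. For $j>i$, the function $g^{(j)}$ vanishes at $x$. It vanishes on all of $B(x,\delta)$ unless $s_j\le\delta$, in which case $|g^{(j)}|\le2^{-j}\delta^j$. The smallest such $j$ tends to infinity as $\delta\downarrow0$, so these terms contribute $\mathrm o(\delta^{\alpha_x})$. ■

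We now turn to polyhedral norms, which also form a dense set. The argument uses finite differences at points of a measurable set, in the tradition of Marcinkiewicz and Zygmund [11].

**Theorem 2.2** *Let $d\ge1$ and assume that $K$ is a polytope. Then, for every probability measure $\mu$, the index $\alpha_x$ is an even integer at almost every point where (1.1) holds.*

**Proof of Theorem 2.2** For almost every $\xi\in\mathbb R^d$,
$$\int_Ke^{\mathrm i\xi\cdot z}dz=\sum_va_v(\xi)\,e^{\mathrm i\xi\cdot v},$$
where $v$ runs over the vertices of $K$ and each $a_v$ is a rational function, homogeneous of degree $-d$ (Brion [6]).

For real $t\ne0$, of either sign, put $G(x,t)=t^d\varphi_{|t|}(x)$. This function is integrable in $x$. Since $K=-K$,
$$\int G(x,t)e^{-\mathrm i\xi\cdot x}dx=\frac1V\Big(\int e^{-\mathrm i\xi\cdot y}d\mu(y)\Big)\sum_va_v(\xi)\,e^{\mathrm it\xi\cdot v}.$$
For $h>0$, define $T_vG(x,t)=G(x-hv,t+h)-G(x,t)$. The operator $T_v$ multiplies the term indexed by $v'$ by $e^{\mathrm ih\xi\cdot(v'-v)}-1$, so it removes the term indexed by $v$. Consequently, for each $h>0$ and $0<|s|<1$,
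$$\Big(T_0^{\,d+1}\prod_vT_v\Big)G(x,sh)=0\quad\text{for almost every }x,\tag{2.2}$$
where $T_0$ is the difference in $t$ alone.

Let $F$ be one of the sets of Proposition 2.1. By continuity of translations in $L^1$ and the Borel–Cantelli lemma, there is a sequence $h\downarrow0$ along which, for almost every $x\in F$, all the points $x'=x-h\sum_{v\in S}v$ eventually belong to $F$. Here $S$ runs over the sets of vertices. We may also assume that (2.2) holds at $x$ for all $h$ in the sequence and all rational $s$ with $0<|s|<1$.

Put $w(t)=t^d|t|^{\alpha_x}$. Proposition 2.1 gives, for each integer $j\ge0$,
$$G\big(x',(s+j)h\big)=(s+j)^dh^df(x')+C_xh^{d+\alpha_x}\big(w(s+j)+\mathrm o(1)\big).$$
The first term is annihilated by $T_0^{\,d+1}$. Let $p$ be $d+1$ plus the number of vertices. Dividing (2.2) by $C_xh^{d+\alpha_x}$ and passing to the limit, we get
$$\sum_{j=0}^p(-1)^j\binom pj\,w(s+j)=0.$$
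By continuity this holds for all $|s|<1$. The terms with $j\ge1$ are $C^\infty$ near $s=0$, hence so is $w$. This forces $\alpha_x$ to be an even integer. ■

## 3 Application to the $k_n$-nearest neighbor density estimator

Let $X_1,\dots,X_n$ be independent with density $f$, and let $R_n$ be the distance from $x$ to its $k_n$-th nearest neighbor. The estimator is
$$f_{k_n}(x)=\frac{k_n}{nVR_n^d}.$$
We consider deterministic sequences with $k_n\to\infty$ and $k_n/n\to0$, and we take $f(x)=\lim_{\delta\downarrow0}\varphi_\delta(x)$ wherever this limit exists.

### 3.1 Rates of convergence

We recall the standard expansion (compare [2], [4]). The variable $U_n=\mu(B(x,R_n))$ is the $k_n$-th order statistic of a uniform sample, and $f_{k_n}(x)=\varphi_{R_n}(x)\,k_n/(nU_n)$. If (1.1) holds and $f(x)>0$, it follows that
$$f_{k_n}(x)-f(x)=\frac{f(x)}{\sqrt{k_n}}Z_n+C_x\Big(\frac{k_n}{nVf(x)}\Big)^{\alpha_x/d}\big(1+\mathrm o_{\mathbf P}(1)\big),\tag{3.1}$$
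where $Z_n=\sqrt{k_n}\,\big(k_n/(nU_n)-1\big)\xrightarrow{\mathcal D}\mathcal N(0,1)$.

**Corollary 3.1** *Let $d\ge3$, and let the norm, $\alpha$ and $f$ be as in Theorem 2.1. The following hold at $\mu$-almost every $x$.*

*(i) The best rate of convergence in probability of $f_{k_n}(x)$ is exactly $n^{-\alpha_x/(d+2\alpha_x)}$. It is attained if and only if $k_n$ is of exact order $n^{2\alpha_x/(d+2\alpha_x)}$.*

*(ii) For $k_n=\lfloor n/\log n\rfloor$ and $\tau>1$, the estimator of [2],*
$$\hat\alpha_{n,x}=\frac d{\log\tau}\log\frac{f_{\lfloor\tau^2k_n\rfloor}(x)-f_{\lfloor\tau k_n\rfloor}(x)}{f_{\lfloor\tau k_n\rfloor}(x)-f_{k_n}(x)},$$
*converges in probability to $\alpha_x$.*

**Proof of Corollary 3.1** By (3.1), the error has exact order $\max\{k_n^{-1/2},(k_n/n)^{\alpha_x/d}\}$ in probability, which gives (i). In (ii), the second term of (3.1) dominates, so the ratio tends to $\tau^{\alpha_x/d}$, as in Theorem 2.1 of [2]. ■

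For these norms, every exponent in $(0,1)$ is thus the optimal growth exponent of $k_n$ at almost every point, for some density. Note also that the index need not reflect the smoothness of the density along the set where it is observed. For the density $f_3$ of Paragraph 1.2, $\hat\alpha_{n,x}$ tends to $1/2$ at almost every point of the set where $f_3$ coincides with the Gaussian density.

### 3.2 Limit laws

Let $k_n=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, and set
$$\alpha(\gamma)=\frac{d\gamma}{2(1-\gamma)},\qquad W_n(x)=\sqrt{k_n}\Big(\frac{f_{k_n}(x)}{f(x)}-1\Big).$$

**Corollary 3.2** *(i) Let $d\ge3$ and take a norm as in Theorem 2.1. For every $\gamma\in(0,1)$ there is a continuous density such that, at $\mu$-almost every $x$, $W_n(x)\xrightarrow{\mathcal D}\mathcal N(m_x,1)$ with $m_x\ne0$.*

*(ii) Let $d\ge1$ and take a polyhedral norm. Assume that $\gamma$ is not of the form $4j/(d+4j)$ with $j$ a positive integer. Then, for every density and $\mu$-almost every $x$, the only possible limit law of $W_n(x)$ is $\mathcal N(0,1)$.*

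**Proof of Corollary 3.2** Write $\alpha=\alpha(\gamma)$. For (i), apply Theorem 2.1 with this constant index. Then (3.1) gives $m_x=C_xV^{-\alpha/d}f(x)^{-1-\alpha/d}$.

For (ii), let $\varphi_\delta(x)\to f(x)\in(0,\infty)$, and suppose that $W_n(x)$ converges in distribution. Let $z$ be a continuity point of the limit law, and define $\delta_n$ by $nV\delta_n^df(x)(1+z/\sqrt{k_n})=k_n$. The event $\{W_n(x)\ge z\}$ means that the closed ball of radius $\delta_n$ contains at least $k_n$ observations. The normal approximation to the binomial law gives
$$\mathbf P\{W_n(x)\ge z\}=\Phi(B_n-z)+\mathrm o(1),\qquad B_n=\sqrt{k_n}\Big(\frac{\varphi_{\delta_n}(x)}{f(x)}-1\Big),$$
where $\Phi$ is the standard normal distribution function. Hence $B_n$ has a limit $m\in[-\infty,\infty]$.

Now $\sqrt{k_n}\,\delta_n^\alpha\to(Vf(x))^{-\alpha/d}$ and $\delta_{n+1}/\delta_n=1+\mathrm O(1/k_n)$. For $\delta$ between $\delta_n$ and $\delta_{n+1}$, monotonicity of ball measures places $\varphi_\delta(x)$ between $\varphi_{\delta_n}(x)$ and $\varphi_{\delta_{n+1}}(x)$, up to $\mathrm O(1/k_n)=\mathrm o(\delta^\alpha)$. Therefore
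$$\lim_{\delta\downarrow0}\frac{\varphi_\delta(x)-f(x)}{\delta^\alpha}=m\,V^{\alpha/d}f(x)^{1+\alpha/d}.$$
In particular $m$ does not depend on $z$. It is then finite, and the limit law is $\mathcal N(m,1)$. If $m\ne0$, (1.1) holds with index $\alpha$, which is not an even integer. By Theorem 2.2, this happens only on a null set. ■

## 4 Some proofs

We start with the trigonometric polynomial. What matters is that no two of its frequencies lie on the same line through the origin.

**Lemma 4.1** *For every integer $N\ge2$ there is a sum $P(y)=\sum_pc_p\cos(p\cdot y)$ on $\mathbb R^2$, over at most $2N^{15}$ pairwise non-collinear vectors $p\in\mathbb Z^2$, with $1\le|p|\le3N^{30}$ and $|c_p|\le2$, such that $P=1+\mathrm O(1/N)$ outside a closed $2\pi\mathbb Z^2$-periodic set of density $\mathrm O(1/N)$. The implied constants are absolute.*

**Proof of Lemma 4.1** The Fejér kernel $\mathcal F_q(s)=1+2\sum_{j=1}^{q-1}(1-j/q)\cos js$ satisfies
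$$0\le\mathcal F_q(s)\le\frac{\pi^2}{q\,\mathrm{dist}(s,2\pi\mathbb Z)^2}.$$
Put $L_j=j(N^{15}+j)$ and
$$P(y)=-2\sum_{j=1}^{N^3-1}\Big(1-\frac j{N^3}\Big)\cos(jy_1)\,\big[1-\mathcal F_{N^{12}}(L_jy_2)\big].$$
Then
$$|P(y)-1|\le\mathcal F_{N^3}(y_1)+2\sum_j\mathcal F_{N^{12}}(L_jy_2).$$
This is $\mathrm O(1/N)$ unless $y_1$ is within $1/N$ of $2\pi\mathbb Z$, or some $L_jy_2$ is within $N^{-4}$ of $2\pi\mathbb Z$. These exceptions have density $\mathrm O(1/N)$.

Expanding the products gives the frequencies $p=j\,\big(1,\,l(N^{15}+j)\big)$, with $1\le j<N^3$ and $1\le|l|<N^{12}$. Since $|l|j<N^{15}$, the slope $l(N^{15}+j)$ determines $l$, and then $j$. The other bounds are immediate. ■

**Proof of Proposition 2.2** The proof has three steps. Set $D=200d^2$ and let $N_1$ be large. Implied constants may depend on the given smooth norm and on the fixed cutoff functions, but not on $m$.

*Step 1: the norm.* Write $z=(\bar z,z_d)$ and $\bar z=(z',z'')$, with $z'\in\mathbb R^2$ and $z''\in\mathbb R^{d-3}$. This is where $d\ge3$ is used. The given unit ball has the form
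$$K_0=\{z:\ \bar z\in\bar K_0,\ -h(-\bar z)\le z_d\le h(\bar z)\},$$
where $\bar K_0$ is its projection and $h$ is concave. Near $0$, the function $h$ is positive and smooth, with negative definite Hessian.

Choose even $C^\infty$ functions $\chi(z')$ and $\chi_1(z'')$ with small supports around $0$, where $\chi$ is radial and $\int\chi_1=1$. For $d=3$, omit $\chi_1$. Put $\hat\chi(\zeta)=\int\chi(z')e^{\mathrm i\zeta\cdot z'}dz'$, and normalize $\chi$ so that $\int_{\mathbb R}\hat\chi(se)\,ds=1$ for unit vectors $e$. Let $R(s)=\int\psi(t)e^{-\mathrm ist}dt$, a real even Schwartz function.

Set
$$\Lambda_m=N_m^{100d},\qquad a_m=\Lambda_m^{-d-1/2}.$$
Let $P_m$ be the polynomial of Lemma 4.1 for $N=N_m$, and write
$$P_m(\Lambda_my')=\sum_{\xi\in\Xi_m}c_\xi\cos(\xi\cdot y'),\qquad \Xi_m\subset\Lambda_m\mathbb Z^2.$$
Define the even function
$$\rho(\bar z)=\chi(z')\chi_1(z'')\sum_{m\ge1}a_m\sum_{\xi\in\Xi_m}|\xi|\,R(\xi\cdot z').$$
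The $C^{d-1}$ norm of its $m$-th term is
$$\mathrm O\big(a_mN_m^{15}(\Lambda_mN_m^{30})^d\big)=\mathrm O(N_m^{15-20d}).$$
Thus $\rho$ is arbitrarily small in $C^{d-1}$, and in particular in $C^2$, when $N_1$ is large. Then $h+\rho$ is concave, and
$$K=\{z:\ \bar z\in\bar K_0,\ -h(-\bar z)-\rho(\bar z)\le z_d\le h(\bar z)+\rho(\bar z)\}$$
is a symmetric convex body whose boundary is $C^{d-1}$, positively curved and close to that of $K_0$. It is the unit ball of our norm.

For $\zeta\in\mathbb R^2$, let $\hat K(\zeta)=\int_Ke^{\mathrm i\zeta\cdot z'}dz$, and define $\hat K_0$ likewise. Integrating first in $z_d$ and $z''$ gives the exact formula
$$\hat K(\zeta)=\hat K_0(\zeta)+2\sum_{m\ge1}a_m\sum_{\xi\in\Xi_m}q_\xi(\zeta),\qquad q_\xi(\zeta)=|\xi|\int\psi(s)\,\hat\chi(\zeta-s\xi)\,ds.\tag{4.1}$$
Let $S_\xi=\{s\xi:1\le|s|\le2\}$. The rapid decay and the normalization of $\hat\chi$ give, uniformly in $\xi$, $\zeta$ and $t$, and for every $A$,
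$$q_\xi(\zeta)=\mathrm O\big((1+\mathrm{dist}(\zeta,S_\xi))^{-A}\big),\qquad q_\xi(t\xi)=\psi(t)+\mathrm O(1/|\xi|).\tag{4.2}$$

Let $H(\zeta)=\max_{z\in K_0}\zeta\cdot z'$. This function is positive and smooth away from $0$, and homogeneous of degree $1$. We use the classical stationary phase formula for a symmetric $C^\infty$ body with positive curvature (Herz [8]; see Sogge [15], Sections 1.1 and 1.2, for the estimates on derivatives). For $|\zeta|\ge1$,
$$\hat K_0(\zeta)=\mathrm{Re}\big(e^{\mathrm iH(\zeta)}\sigma(\zeta)\big),\qquad\partial^\beta\sigma(\zeta)=\mathrm O\big(|\zeta|^{-(d+1)/2-|\beta|}\big)\ \text{ for every multi-index }\beta.\tag{4.3}$$

*Step 2: the functions.* Fix $m$ and write $N$, $\Lambda$, $a$, $\Xi$ for $N_m$, $\Lambda_m$, $a_m$, $\Xi_m$. For $\xi\in\Xi$, let $\nu_\xi\in\mathbb R^2$ be a unit vector orthogonal to $\nabla H(\xi)$. By Euler's identity,
$$|\det(\nu_\xi,\xi)|=\frac{H(\xi)}{|\nabla H(\xi)|}\ge c\,|\xi|\tag{4.4}$$
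for some $c>0$.

By rescaling and periodizing a fixed bump, construct a non-negative $2\pi$-periodic $C^\infty$ function $b(s)=\sum_lb_le^{\mathrm ils}$, supported within $N^{-16}$ of $2\pi\mathbb Z$, with $b_0=1$ and $b_l=\mathrm O\big((1+|l|N^{-16})^{-A}\big)$ for every $A$. Define
$$u(y)=\frac V{2a}\sum_{\xi\in\Xi}c_\xi\,b(N\nu_\xi\cdot y')\cos(\xi\cdot y').$$
Let $E_m$ be the set of $y\in\mathbb R^d$ such that $\Lambda y'$ belongs to the exceptional set of Lemma 4.1, or $N\nu_\xi\cdot y'$ is within $2N^{-16}$ of $2\pi\mathbb Z$ for some $\xi\in\Xi$.

All the periods involved are at most $1$, and $\#\Xi\le2N^{15}$, so (ii) holds. Also $u=\mathrm O(N^{31}/a)=\mathrm O(N^D)$, and $u$ vanishes within Euclidean distance $N^{-17}$ of every $y\notin E_m$. In particular, for some $c_0>0$,
$$u=0\ \text{ on }B(y,t)\quad\text{if }y\notin E_m\text{ and }t\le c_0N^{-17}.\tag{4.5}$$

*Step 3: the averages.* Let $y\notin E_m$ and $t\ge c_0N^{-17}$. Call a quantity *negligible* if it is $\mathrm O(N^{-A})$ for every $A$, uniformly in $y$ and $t$. We claim that
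$$\mathcal A_tu(y)=\psi(t)+\mathrm O(1/N),\quad\text{and that }\mathcal A_tu(y)\text{ is negligible if }t\le1/2.\tag{4.6}$$

With $\zeta=\zeta_{\xi,l}=\xi+lN\nu_\xi$, we have
$$\mathcal A_tu(y)=\frac1{2a}\,\mathrm{Re}\sum_{\xi\in\Xi}c_\xi\sum_{l\in\mathbb Z}b_l\,e^{\mathrm i\zeta\cdot y'}\hat K(t\zeta).\tag{4.7}$$
For each fixed $k\ge0$, the sum $\sum_{|l|>N^{17}}|l|^k|b_l|$ is negligible. We may therefore restrict (4.7) to $|l|\le N^{17}$. There remain $\mathrm O(N^{32})$ terms, in which $|\xi|/2\le|\zeta|\le2|\xi|$. Since $1/a$ is a fixed power of $N$, negligible errors in $\hat K(t\zeta)$ have a negligible total effect. We now insert (4.1) and treat four contributions.

(a) *The body $K_0$, for $t\ge\Lambda N^{-38}$.* By (4.3), $\hat K_0(t\zeta)=\mathrm O(\Lambda^{-d-1}N^{19(d+1)})$. The contribution to (4.7) is
$$\mathrm O(\Lambda^{-1/2}N^{19d+51})=\mathrm O(1/N).$$
This case does not occur for $t\le1/2$.

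(b) *The body $K_0$, for $t\le\Lambda N^{-38}$.* Fix $\xi$ and consider $G(s)=\hat K_0\big(t(\xi+s\nu_\xi)\big)$ for $|s|\le N^{18}$. Formula (4.3) applies, because $t\Lambda\ge2$.

For $k\ge2$, the $k$-th derivative of the phase $tH(\xi+s\nu_\xi)$ is $\mathrm O(t\Lambda^{1-k})=\mathrm O(N^{-19k})$. Its first derivative vanishes at $s=0$ by the choice of $\nu_\xi$, and is therefore $\mathrm O(N^{18}N^{-38})$. The $k$-th derivative of the amplitude $\sigma\big(t(\xi+s\nu_\xi)\big)$ is $\mathrm O(\Lambda^{-k})$. It follows that $G^{(k)}=\mathrm O(N^{-19k})$ for every $k$.

By Taylor's formula, for every integer $A$ and $|l|\le N^{17}$, the value $G(lN)$ equals a polynomial in $l$ of degree less than $A$, with bounded coefficients, up to $\mathrm O(N^{-A})$. Since $b$ vanishes near $N\nu_\xi\cdot y'$,
$$\sum_{l\in\mathbb Z}b_l\,l^k\,e^{\mathrm ilN\nu_\xi\cdot y'}=0\quad\text{for every }k\ge0,$$
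and the same sums over $|l|\le N^{17}$ are negligible. As $A$ is arbitrary, the contribution of $K_0$ is negligible.

(c) *The terms $q_{\xi'}$ with $\xi'\in\Xi_{m'}$, $m'\ne m$.* The total weight $\sum_{m'}a_{m'}\#\Xi_{m'}$ is bounded. If $m'<m$, the set $S_{\xi'}$ lies in the disc of radius $6N_{m-1}^{100d+30}\le N$, whereas $|t\zeta|\ge2N$. These terms are negligible by (4.2).

The terms with $m'>m$ have total weight $\mathrm O(1/N_{m+1})=\mathrm O(N^{-D})$. They contribute $\mathrm O(N^{32-D}/a)=\mathrm O(1/N)$. If $t\le1/2$ they are negligible, because then
$$\mathrm{dist}(t\zeta,S_{\xi'})\ge\Lambda_{m+1}-3\Lambda N^{30}\ge N.$$

(d) *The terms $q_{\xi'}$ with $\xi'\in\Xi$.* For every $t$, the distance from $t\zeta$ to $S_{\xi'}$ is at least the distance from $\xi'$ to the line $\mathbb R\zeta$, which is $|\det(\zeta,\xi')|/|\zeta|$.

If $\xi'=\xi$ and $l\ne0$, this is at least $cN/2$ by (4.4). If $\xi'\ne\xi$, then $|\det(\xi,\xi')|\ge\Lambda^2$ by Lemma 4.1, so the distance is at least
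$$\frac{\Lambda^2-3\Lambda N^{48}}{6\Lambda N^{30}}\ge N.$$
All these terms are negligible. There remain the terms with $\xi'=\xi$ and $l=0$. By (4.2) and Lemma 4.1, they give
$$\sum_{\xi\in\Xi}c_\xi\cos(\xi\cdot y')\,q_\xi(t\xi)=\psi(t)P_m(\Lambda y')+\mathrm O(N^{15}/\Lambda)=\psi(t)+\mathrm O(1/N).$$
For $t\le1/2$ they are negligible, since $\mathrm{dist}(t\xi,S_\xi)\ge\Lambda/2$. This proves (4.6).

Finally, let $u_m=\theta\circ u$, where $\theta$ is given by (S) with $\tau=e^{-N}$. This staircase function satisfies (i), and (4.5) and (4.6) remain true for it. Property (iii) follows from (4.5) for $t\le c_0N^{-17}$, and from the first part of (4.6) for $t\ge1/2$. In between, it follows from the second part of (4.6), because $N^{-1-17A}=\mathrm O(t^A/N)$. ■

**Proof of Proposition 2.3** Set
$$r_j=e^{-\sqrt j},\qquad\Delta_j=\log\frac{r_j}{r_{j+1}},\qquad I(\alpha)=\int_0^\infty\psi(t)\,t^{-\alpha-1}dt>0,\qquad\alpha_*=\min_F\alpha>0.$$
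For large $j$, let $m(j)$ be the least $m$ with $N_m\ge j^2$. Then $j^2\le N_{m(j)}\le j^{2D}$, so $u_{m(j)}=\mathrm O(j^{2D^2})$.

Let $\mathcal Q_j$ be the family of cubes that meet $F$ in a grid of side $r_j^{1/3}$. For $Q\in\mathcal Q_j$, pick $x_Q\in F\cap Q$. Pick also a staircase function $\omega_Q$ with values in $[0,1]$, supported in $Q$, and equal to $1$ at the points of $Q$ whose $\|.\|$-distance to $\partial Q$ is at least $\sqrt{r_j}$. A product of Cantor-type functions of the coordinates will do. Define
$$w_Q=\frac{C_{x_Q}\,r_j^{\alpha_{x_Q}}\Delta_j}{I(\alpha_{x_Q})},\qquad g_j(y)=u_{m(j)}(y/r_j)\sum_{Q\in\mathcal Q_j}w_Q\,\omega_Q(y),\qquad g=\sum_{j\ge J}g_j.$$

Let $Y_j$ be the set of points of the cubes of $\mathcal Q_j$ that belong to $r_jE_{m(j)}$ or lie within $\|.\|$-distance $2\sqrt{r_j}$ of the boundary of their cube. By Proposition 2.2,
$$\{g_j\ne0\}\subset Y_j,\qquad\lambda(Y_j)=\mathrm O(j^{-2}+r_j^{1/6}),\qquad\sup|g_j|=\mathrm O(j^{2D^2}r_j^{\alpha_*}).$$
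Both bounds are summable. For large $J$, the function $g$ is therefore continuous and satisfies the conditions on its size and support. Near a point outside $F$, only finitely many of the staircase functions $g_j$ are non-zero, which proves (ii).

By the Borel–Cantelli lemma, almost every $x\in F$ lies outside $Y_j$ for all $j\ge j_0(x)$, and each $g_j$ is constant in some neighborhood of $x$. Fix such a point. For $j\ge j_0(x)$, let $w_j$ be the weight of the cube of $\mathcal Q_j$ that contains $x$. Continuity and (2.1) give
$$w_j=r_j^{\alpha_x}\Delta_j\Big(\frac{C_x}{I(\alpha_x)}+\mathrm o(1)\Big)\quad\text{as }j\to\infty.\tag{4.8}$$
We have $g_j(x)=0$. We claim that, uniformly in $j\ge j_0(x)$ and $0<\delta<1$,
$$\mathcal A_\delta g_j(x)=w_j\,\psi(\delta/r_j)+\mathrm O(j^{-2}\delta^{\alpha_x}).\tag{4.9}$$

If $\delta\le\sqrt{r_j}$, then $g_j(y)=w_ju_{m(j)}(y/r_j)$ on $B(x,\delta)$. Proposition 2.2 (iii), with $A=\alpha_x$, bounds the error by $\mathrm O\big(r_j^{\alpha_x}j^{-2}(\delta/r_j)^{\alpha_x}\big)$, as required.

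If $\delta>\sqrt{r_j}$, then $\psi(\delta/r_j)=0$. A cube $Q\in\mathcal Q_j$ that meets $B(x,\delta)$ has $|x_Q-x|=\mathrm O(\delta^{2/3})$, so $\delta^{\alpha_{x_Q}}=\mathrm O(\delta^{\alpha_x})$ by (2.1). Moreover $r_j^{\alpha_{x_Q}}\le r_j^{\alpha_*/2}\delta^{\alpha_{x_Q}}$. Hence, on $B(x,\delta)$,
$$g_j=\mathrm O\big(j^{2D^2}r_j^{\alpha_*/2}\delta^{\alpha_x}\big)=\mathrm O(j^{-2}\delta^{\alpha_x}).$$
This proves (4.9).

For each fixed $j$, both $\mathcal A_\delta g_j(x)-g_j(x)$ and $\psi(\delta/r_j)$ vanish for small $\delta$. Summing (4.9) and using dominated convergence, we get
$$\mathcal A_\delta g(x)-g(x)=\sum_jw_j\,\psi(\delta/r_j)+\mathrm o(\delta^{\alpha_x}).$$
Put $t_j=\delta/r_j$. By (4.8), the last sum equals
$$\delta^{\alpha_x}\Big(\frac{C_x}{I(\alpha_x)}+\mathrm o(1)\Big)\sum_jt_j^{-\alpha_x}\psi(t_j)\,(\log t_{j+1}-\log t_j).$$
The sum on the right is a Riemann sum for $I(\alpha_x)$, and its mesh on the support of $\psi$ tends to $0$ with $\delta$. This proves (i). ■
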